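# A Sum-of-Squares Proof of the Joint-versus-Separate Theorem for the Unconstrained Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector of regression targets can be fitted by one joint model or by one model per coordinate. Andriopoulos et al. [2026] proved that, in the Unconstrained Feature Model (UFM), the joint model has no larger training MSE whenever it is regularized no more strongly. Their proof rests on a classification of the critical points of a matrix factorization problem, the Schur–Horn relations, and six cases. We give a self-contained proof in two steps: **(1)** completing squares in the loss shows that every minimizer has residual covariance $\min\{\Sigma,c\}$, where $\Sigma$ is the target covariance and $c$ is the regularization product; **(2)** the theorem is read off the diagonal of this matrix. The only outside fact used is that $\Sigma$ has an orthonormal eigenbasis. The proof recovers all the strictness and equality statements of the original theorem. It also shows that the comparison holds in each output coordinate, and it determines exactly when equality occurs.

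## 1 Introduction

In multi-output regression, the target coordinates can share one feature representation, or each can have its own. The UFM [Fang et al., 2021, Mixon et al., 2022] allows these designs to be compared exactly, because it optimizes the last-layer features directly. The main theorem of Andriopoulos et al. [2026, Theorem 4.2] states that sharing never increases the training MSE under matched regularization, nor when the separate models are regularized more strongly. It also gives conditions for strict inequality and for equality.

As those authors explain, it is not enough to stack the separate solutions into a joint one. Stacking compares the regularized objectives, whereas the theorem compares only their error terms. A proof must therefore control the residual at the minimizers of a non-convex problem. This is the main difficulty, and the original proof imports its solution from Zhou et al. [2022].

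We resolve it by writing the loss as a constant plus three squares that can vanish simultaneously. This paper makes three contributions:

- We determine the residual of every UFM minimizer from one identity, which is checked by adding three lines.
- We deduce the full joint-versus-separate theorem from two scalar formulas, with no majorization and no case analysis on the position of $c$ in the spectrum.
- We obtain from the same formulas a coordinate-by-coordinate comparison, exact equality conditions, and an ordering of target normalization and whitening.

Complete proofs are in Appendix A. None of them relies on a result from the papers cited here.

## 2 Related work

### 2.1 Unconstrained feature models for regression

Andriopoulos et al. [2024] describe the global minimizers of the regression UFM. Their Corollary 4.2(v) gives the residual when $c$ is below the smallest eigenvalue of $\Sigma$. The joint-versus-separate theorem appears in Andriopoulos et al. [2025, 2026]. The 2026 paper observes that the two errors are sums of truncated eigenvalues and truncated variances, and compares them by majorization. Its formula for the joint error comes from a lemma of Zhou et al. [2022], cited there as Lemma B.1, which analyzes all critical points of the factorization problem.

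### 2.2 Regularized matrix factorization

After centering and rescaling, the UFM is a Frobenius-regularized matrix factorization, and its solution by singular-value soft-thresholding is classical. Udell et al. [2016, Appendix A] derive it by enumerating stationary points. The shortest derivation we know is that of Hastie et al. [2015, Theorems 1 and 2]. It combines two quoted results: the variational formula for the nuclear norm [Srebro et al., 2005] and von Neumann's trace inequality. The latter can be replaced by the subdifferential of the nuclear norm [Cai et al., 2010, Theorem 2.1] or by an argument with unitarily invariant norms [Yu and Schuurmans, 2011].

Certifying optimality by a residual of bounded spectral norm is also a known idea. It underlies the proof of Cai et al. [2010] and the optimality conditions for factorizations of Bach et al. [2008] and Haeffele and Vidal [2017]. Our identity is a certificate of this kind, written as a sum of squares in the original variables. We claim no novelty for the solution or for the certificate principle.

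### 2.3 Eigenvalues and diagonal entries

Each diagonal entry of a symmetric matrix is a weighted average of its eigenvalues. This observation lies behind the majorization theorem of Schur [1923] and Peierls's trace inequality [Carlen, 2010]. Our comparison step is that classical averaging argument for the function $\min\{\cdot,c\}$, with the slack written explicitly.

## 3 UFM setup and closed-form residual covariance

We follow the notation of Andriopoulos et al. [2026]. The columns of $Y\in\mathbb R^{n\times M}$ are the $M$ training targets, and $\bar y$ is their mean. Write $\mathbf 1\in\mathbb R^M$ for the all-ones vector, and set
$$
\bar Y:=\bar y\mathbf 1^T,\qquad \Sigma:=M^{-1}(Y-\bar Y)(Y-\bar Y)^T.
$$
For features $H\in\mathbb R^{d\times M}$, weights $W\in\mathbb R^{n\times d}$ and bias $b\in\mathbb R^n$, the residual is $E:=Y-WH-b\mathbf 1^T$. The UFM loss is
$$
\mathcal L(H,W,b):=\frac1{2M}\|E\|_F^2+\frac{\lambda_H}{2M}\|H\|_F^2+\frac{\lambda_W}{2}\|W\|_F^2, \tag{1}
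$$
where $\lambda_H,\lambda_W>0$. Put $c:=\lambda_H\lambda_W$. The training MSE is $M^{-1}\|E\|_F^2$, and the contribution of output $i$ is the $i$-th diagonal entry of $M^{-1}EE^T$.

Diagonalize $\Sigma=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^T$ with $U$ orthogonal, and let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues. We do not require $\Sigma$ to be invertible. Define the truncated covariance
$$
S=\min\{\Sigma,c\}:=U\operatorname{diag}\big(\min\{\lambda_j,c\}\big)U^T. \tag{2}
$$

**Theorem 3.1.** *Let $d\ge n$. The loss (1) attains its minimum, and every minimizer satisfies*
$$
M^{-1}EE^T=S. \tag{3}
$$

Taking the trace gives the training MSE $\sum_j\min\{\lambda_j,c\}$, which is Theorem 3.1 of Andriopoulos et al. [2026].

## 4 Joint-output versus coordinate-wise regression

Let $\mathrm{MSE}(\text{multi},c)$ be the training MSE at a minimizer of (1). The coordinate-wise design fits a separate UFM to each row of $Y$. Each of these models has at least one feature and has regularization product $\tilde c>0$. Let $\mathrm{MSE}(\text{n-single},\tilde c)$ be the sum of their training MSEs at minimizers, and let $\sigma_i^2:=\Sigma_{ii}$. Applying Theorem 3.1 to each row gives the following.

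**Corollary 4.1.** *The $i$-th coordinate-wise model has training MSE $\min\{\sigma_i^2,\tilde c\}$.*

Let $\mathcal V_+$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $c$. Let $\mathcal V_-$ be the span of those with eigenvalue at most $c$. Write $e_1,\dots,e_n$ for the standard basis, and set
$$
j^*:=\#\{j:\lambda_j\ge c\}=\dim\mathcal V_+,\qquad k^*:=\#\{i:\sigma_i^2\ge\tilde c\}.
$$

**Theorem 4.2.** *Let $d\ge n$ and $c\le\tilde c$. In every output coordinate, the training MSE of the joint model is at most that of the coordinate-wise model. Consequently,*
$$
\mathrm{MSE}(\text{multi},c)\le\mathrm{MSE}(\text{n-single},\tilde c). \tag{4}
$$

(i) *If $\tilde c=c$, equality holds in (4) exactly when every $e_i$ belongs to $\mathcal V_+\cup\mathcal V_-$. In particular, equality holds if $c\le\lambda_{\min}$ or $c\ge\lambda_{\max}$. The inequality is strict if $j^*<k^*$.*

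(ii) *If $c<\tilde c$, equality holds in (4) exactly when $c\ge\lambda_{\max}$.*

This contains every assertion of Theorem 4.2 of Andriopoulos et al. [2026]. For $\tilde c=c$, they state strictness when $\lambda_{\min}<c<\lambda_{\max}$ and $j^*<k^*$, and equality when $c<\lambda_{\min}$ or $c>\lambda_{\max}$. For $c<\tilde c$, they state strictness when $c<\lambda_{\max}$ and equality when $c>\lambda_{\max}$.

Part (i) also decides the cases that their conditions leave out. For example, take $\Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and $c=\tilde c=5/2$. Then $j^*=1>0=k^*$, but neither coordinate axis is an eigenvector, so (4) is strict. The two errors are $7/2$ and $4$.

## 5 Target preprocessing

The same two steps give the preprocessing formulas. In this section, assume that $\Sigma$ is invertible. Put $V:=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$, and let $P:=V^{-1/2}\Sigma V^{-1/2}$ be the correlation matrix. Its extreme eigenvalues satisfy $\tilde\lambda_{\min}\le1\le\tilde\lambda_{\max}$.

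Whitening trains on $\Sigma^{-1/2}(Y-\bar Y)$, and normalization trains on $V^{-1/2}(Y-\bar Y)$. In both cases the transformation is undone before the error is measured.

**Corollary 5.1.** *Let $d\ge n$. For every $c>0$,*
$$
\mathrm{MSE}(\text{de-normalize})=\sum_{i=1}^n\sigma_i^2\big[\min\{P,c\}\big]_{ii}\ \le\ \min\{c,1\}\operatorname{tr}\Sigma=\mathrm{MSE}(\text{de-whiten}).
$$
*Equality holds if $c\le\tilde\lambda_{\min}$ or $c\ge\tilde\lambda_{\max}$.*

This recovers Theorems 5.1 and 5.3 of Andriopoulos et al. [2026]. It also supplies the normalized error for $\tilde\lambda_{\min}\le c\le\tilde\lambda_{\max}$, a range that their formula does not cover.

## 6 Discussion

The original proof can already be shortened using the literature in Section 2. One can quote Hastie et al. [2015] for the minimizers and then apply Peierls's inequality. This is the shortest route we know how to assemble from earlier work, so Table 1 includes it as a second baseline.

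Table 1: **Ingredients of the three proofs.**

| Step | Original proof | Assembled from earlier work | This paper |
|---|---|---|---|
| Bias | Reduce to centered targets | Reduce to centered targets | Drops out of the identity |
| Non-convexity | Analyze all critical points | Variational formula for the nuclear norm | Identity (6) |
| Optimal residual | Select the best critical points | Von Neumann's inequality or the nuclear-norm subdifferential | The same identity |
| Comparison and equality cases | Schur–Horn and six cases | Peierls's inequality and an equality analysis | Two formulas (7) |

The main saving is in the middle two rows. Both baselines analyze the singular structure of unknown matrices: either the factors at a critical point, or an arbitrary product $WH$. Our proof diagonalizes only the given matrix $\Sigma$. The unknowns enter through the expansion of squares, so no derivative, convex relaxation or singular-value inequality is needed. The same calculation proves that a minimizer exists and that all minimizers have the same residual.

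Keeping the whole residual covariance also explains the theorem. A separate model incurs the smaller of two errors, the variance $\sigma_i^2$ and the regularization level $c$. The joint model obeys both bounds in every coordinate, because $S\preceq\Sigma$ and $S\preceq cI$.

## 7 Limitations

Like the original theorem, our results describe training error at global minimizers of the UFM. They make no claim about test error or about networks trained with parameter weight decay.

The tools we avoid prove more than this theorem needs. Zhou et al. [2022] describe the saddle points, and both they and Hastie et al. [2015] allow $d<n$. We do not reprove those results. The hypothesis $d\ge n$, which is also made in the original, cannot simply be removed from Theorem 4.2. If $d<n$ and $\Sigma=I$, some unit vector $u$ satisfies $u^TW=0$. The joint prediction is then constant in direction $u$, so its MSE is at least $1$. For $c=\tilde c<1/n$, the separate models have total MSE $nc<1$.

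## 8 Conclusion

Completing squares shows that the UFM residual covariance is the target covariance truncated at $c$. The joint-versus-separate theorem, with all its equality cases, follows from the diagonal entries of that matrix.

## A Proofs

Write $\langle A,B\rangle:=\operatorname{tr}(A^TB)$ and $[t]_+:=\max\{t,0\}$.

### A.1 Proof of Theorem 3.1

*Proof.* Define
$$
T:=U\operatorname{diag}\Big(\max\big\{1,\sqrt{\lambda_j/c}\big\}\Big)U^T,\qquad R:=T^{-1}(Y-\bar Y).
$$
Then
$$
R\mathbf 1=0,\qquad RR^T=MS,\qquad (cI-S)(T-I)=0. \tag{5}
$$
The first relation holds because $Y-\bar Y$ is centered. The second holds because $\lambda_j/\max\{1,\lambda_j/c\}=\min\{\lambda_j,c\}$. In the third, the $j$-th eigenvalue of the first factor is zero if $\lambda_j\ge c$, and that of the second factor is zero otherwise.

Put $\kappa:=2\langle R,Y\rangle-\|R\|_F^2$, which does not depend on $(H,W,b)$. For all $(H,W,b)$,
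$$
\boxed{\,2M\mathcal L=\kappa+\|E-R\|_F^2+\frac1{\lambda_H}\big\|\lambda_HH-W^TR\big\|_F^2+\frac M{\lambda_H}\big\|(cI-S)^{1/2}W\big\|_F^2.\,} \tag{6}
$$
The square root exists by (2). To verify (6), expand the three squares using $R\mathbf 1=0$, $RR^T=MS$ and $c=\lambda_H\lambda_W$, respectively, and add:
$$
\begin{aligned}
\|E-R\|_F^2&=\|E\|_F^2-\kappa+2\langle R,WH\rangle,\\
\tfrac1{\lambda_H}\|\lambda_HH-W^TR\|_F^2&=\lambda_H\|H\|_F^2-2\langle R,WH\rangle+\tfrac M{\lambda_H}\langle W,SW\rangle,\\
\tfrac M{\lambda_H}\|(cI-S)^{1/2}W\|_F^2&=M\lambda_W\|W\|_F^2-\tfrac M{\lambda_H}\langle W,SW\rangle.
\end{aligned}
$$

Since $d\ge n$ and $T\succeq I$, we may take
$$
W=\sqrt{\lambda_H}\,\big[(T-I)^{1/2}\ \ \ 0_{n\times(d-n)}\big],\qquad H=W^TR/\lambda_H,\qquad b=\bar y.
$$
All three squares vanish at this point. The first vanishes because $E=TR-(T-I)R=R$. The second vanishes by the choice of $H$. The third term equals $M\operatorname{tr}\big((cI-S)(T-I)\big)$, which is zero by (5).

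Hence the minimum of $2M\mathcal L$ is $\kappa$, and all three squares vanish at every minimizer. In particular $E=R$, so $EE^T=MS$. $\square$

### A.2 Proof of Theorem 4.2

*Proof.* By Theorem 3.1, the joint error in coordinate $i$ is $S_{ii}=\sum_jU_{ij}^2\min\{\lambda_j,c\}$. Since $\sum_jU_{ij}^2=1$ and $\sum_jU_{ij}^2\lambda_j=\sigma_i^2$,
$$
c-S_{ii}=\sum_jU_{ij}^2\,[c-\lambda_j]_+,\qquad \sigma_i^2-S_{ii}=\sum_jU_{ij}^2\,[\lambda_j-c]_+. \tag{7}
$$
Both sums are nonnegative, so
$$
S_{ii}\le\min\{\sigma_i^2,c\}\le\min\{\sigma_i^2,\tilde c\}. \tag{8}
$$
By Corollary 4.1, this is the comparison in coordinate $i$. Summing gives (4), with equality exactly when $S_{ii}=\min\{\sigma_i^2,\tilde c\}$ for all $i$.

The numbers $U_{i1},\dots,U_{in}$ are the coordinates of $e_i$ in the eigenbasis. Therefore (7) also gives
$$
S_{ii}=c\iff e_i\in\mathcal V_+,\qquad S_{ii}=\sigma_i^2\iff e_i\in\mathcal V_-. \tag{9}
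$$

(i) Let $\tilde c=c$. By (8) and (9), equality holds exactly when every $e_i$ lies in $\mathcal V_+\cup\mathcal V_-$. If $c\le\lambda_{\min}$ or $c\ge\lambda_{\max}$, one of these subspaces is $\mathbb R^n$, so equality holds. Whenever equality holds, each of the $k^*$ indices with $\sigma_i^2\ge c$ has $S_{ii}=c$, and hence $e_i\in\mathcal V_+$. This forces $k^*\le\dim\mathcal V_+=j^*$. Thus $j^*<k^*$ implies strict inequality.

(ii) Let $c<\tilde c$. Since $S_{ii}\le c<\tilde c$, equality holds exactly when $S_{ii}=\sigma_i^2$ for all $i$. By (9), this means $\mathcal V_-=\mathbb R^n$, that is, $c\ge\lambda_{\max}$. $\square$

### A.3 Proof of Corollary 5.1

*Proof.* Let $A$ be $\Sigma^{1/2}$ or $V^{1/2}$. The targets $A^{-1}(Y-\bar Y)$ have covariance $A^{-1}\Sigma A^{-1}$, and undoing the transformation multiplies the residual by $A$. By Theorem 3.1, the original-scale MSE is
$$
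\operatorname{tr}\big(A^2\min\{A^{-1}\Sigma A^{-1},c\}\big).
$$
This remains true if the bias is fixed at zero, because the point constructed in Appendix A.1 has $b=0$ for centered targets.

The two choices of $A$ give the two formulas. Applying (7) to $P$, whose diagonal entries are $1$, gives $[\min\{P,c\}]_{ii}\le\min\{1,c\}$ and hence the inequality. Finally, $\min\{P,c\}=cI$ when $c\le\tilde\lambda_{\min}$, and $\min\{P,c\}=P$ when $c\ge\tilde\lambda_{\max}$. In both cases every diagonal entry equals $\min\{1,c\}$, so equality holds. $\square$
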